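# A SQUARE-ROOT COMPLEXITY BOUND FOR INTERIOR-POINT METHODS IN FUNCTION SPACE: LINEAR-QUADRATIC PROBLEMS WITH CONTROL AND STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a global complexity bound for an interior-point method in function space. It applies to linear-quadratic optimal control problems with pointwise bounds on both the control and the state, provided that the control-to-state operator is Hilbert–Schmidt and a Slater point exists. Up to logarithmic factors, accuracy $\varepsilon$ is reached in $\sqrt N$ Newton steps. Here $N$ is an effective dimension, determined by $\varepsilon$, the regularization parameter $\alpha$, and the low-rank approximability of the operator. Neither strict complementarity nor any structure of the active sets is assumed. The state constraint is met up to an $L^2$-tolerance that enters the bound logarithmically; in our examples it can be met exactly. For elliptic equations with bounded measurable coefficients in dimension $n\le3$, $\sqrt N$ is of order $\alpha^{-n/8}$ under control constraints and $(\alpha\varepsilon)^{-n/8}$ under control and state constraints. For initial control of the heat equation it is polylogarithmic. The method takes full Newton steps, without projecting or smoothing them. Its barrier parameter is a function, which is adapted in the manner of Lee and Sidford. For the Poisson equation we also show that every self-concordant regularization of the state constraint has a parameter of order at least $\varepsilon^{-n/4}$, which is the order of $N$.

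## 1. Introduction.

An interior-point method solves a convex quadratic program with $M$ inequalities in $O(\sqrt M\ln(1/\varepsilon))$ Newton steps [10]. For a discretized optimal control problem this bound grows with the mesh, and in function space it is void. M. Ulbrich and S. Ulbrich [18] developed a convergence theory in function space for control constraints. They identified two difficulties: the Newton step need not be bounded, and the central path may touch the bounds. They overcame these by a projection and a smoothing step, and suggested that their techniques might also be useful for state constraints.

Our aim is to find a quantity that replaces $M$ in function space, with state constraints included. We consider linear-quadratic problems with a Hilbert–Schmidt solution operator and a Slater point. Let $d_\alpha$ be the regularized count of the singular values of the observation operator above $\sqrt\alpha$. Let $\delta_N$ be the error of the best rank-$N$ approximation of the constrained state in $L^\infty$. The main result, Theorem 7.4, says that if
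$$N\ge d_\alpha\qquad\text{and}\qquad \delta_N^2\lesssim\alpha\varepsilon N,$$
then $\sqrt N$ Newton steps suffice, up to logarithmic factors, from an explicit starting point. Roughly speaking, $j$ steps resolve $j^2$ modes. The second condition is much weaker than the condition $\delta_N\lesssim\varepsilon$ that a truncation of the operator in the same norm would require. The state constraint is relaxed by a penalty parameter that enters only through its logarithm. Without state constraints the convergence is linear.

Each step requires a rough estimate of the diagonals of two Green's functions. For Hölder continuous kernels, polylogarithmically many further Newton-type solves with random data provide it.

The related literature is as follows. Control constraints and mixed constraints are treated in function space in [12, 15, 18, 19], with rates that are not made explicit in $\alpha$. For state constraints, Schiela analyzed the barrier path and a convergent path-following method [13, 14]. Kruse and M. Ulbrich [7] obtained complexity estimates from a self-concordant barrier for a smoothed minimum functional. Azmi and De Marchi [2] study barrier methods in Hilbert space with proximal gradient inner iterations. Mesh dependent iteration counts of active set methods are investigated in [11]. We know of no earlier bound of the above form.

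The closest work is finite dimensional. Lee and Sidford [8] replaced $M$ by the rank of the constraint matrix, up to powers of $\ln M$; see also [3, 16]. We take from them the weighting by leverage scores with a small correcting exponent, the combination of a maximum norm with a weighted $L^2$-norm, and the exponential potential that tolerates inexact scores. Ridge leverage scores and $d_\alpha$ are familiar from statistics [1], and randomized estimation of leverage scores is due to [17].

In our setting the rank and the number of constraints are both infinite, and three further ingredients are needed.

- Control and state constraints receive weights of different size, which are coupled in one direction only. This makes the update of the weights stable (Lemmas 3.1 and 7.2).
- The total weight is bounded through the $L^1$-norm of the multiplier (Lemma 5.2).
- A saturation argument gives pointwise control of the weights on an arbitrary measure space, so that no factor $\ln M$ enters the number of steps (Lemma 7.3).

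The result is a worst-case bound in exact arithmetic. The logarithmic factors are large, and we make no claim about practical performance. Nonlinear state equations are not covered. For elliptic state constraints the rate is algebraic, not linear.

Section 2 states the problem, two examples, and the barrier problem. Section 3 introduces the weight function. The Newton system is analyzed in section 4 and the central path in section 5. Section 6 contains the algorithm and section 7 its analysis. Section 8 proves the lower bound.

**Notations.** We write $\|\cdot\|_p$ for $L^p$-norms, $\|\cdot\|=\|\cdot\|_2$, and $(\cdot,\cdot)$ for the $L^2$-product. Functions are identified with multiplication operators, and pointwise relations hold almost everywhere. The operator $e\otimes e$ maps $f$ to $(e,f)e$. Except in the examples, $C$ denotes absolute constants.

## 2. Control and state constrained optimal control problem.

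Let $\Omega,\Gamma_0,\Gamma_1$ be finite measure spaces with separable $L^2$-spaces, where $\Gamma_0$ or $\Gamma_1$ may be empty. Given linear operators $S_i:L^2(\Omega)\to L^2(\Gamma_i)$, we study
$$\min\ J(u):=\frac12\|S_0u-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{s.t.}\quad a\le u\le b,\quad S_1u\le y_b. \tag{2.1}$$
Let $\mathcal B=\{u:a\le u\le b\}$, and form the disjoint unions $\Gamma=\Gamma_0\cup\Gamma_1$ and $X=\Omega\cup\Gamma$. Put $S=(S_0,S_1)$. Let $y_*$ equal $0$ on $\Omega$, $y_d$ on $\Gamma_0$, and $y_b$ on $\Gamma_1$. We assume:

**(A1)** $\alpha>0$, $a,b,y_*\in L^2$, $a<b$, and $S$ has a kernel $k\in L^2(\Gamma\times\Omega)$.

**(A2)** There are $\hat u\in\mathcal B$ and $\gamma,\hat J>0$ with $S_1\hat u\le y_b-\gamma$ and $J(\hat u)\le\hat J$.

Then (2.1) has a unique solution. We denote the optimal value by $\bar J$. Set $k_x=k(x,\cdot)$ for $x\in\Gamma$ and $k_x=k(\cdot,x)$ for $x\in\Omega$, and define
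$$d_\alpha=\operatorname{tr}\big(S_0^*S_0(\alpha I+S_0^*S_0)^{-1}\big),\qquad \delta_N=\inf_{\dim E\le N}\ \operatorname*{ess\,sup}_{x\in\Gamma_1}\ \operatorname{dist}(k_x,E),$$
where $E$ runs through subspaces of $L^2(\Omega)$. If $\Gamma_1=\emptyset$, then $\delta_N=0$.

**(A3)** The accuracy $\varepsilon\in(0,\hat J]$ and the integer $N\ge1$ satisfy
$$d_\alpha\le N,\qquad (\hat J\delta_N/\gamma)^2\le\alpha\varepsilon N.$$

For a penalty parameter $\kappa\ge1$, let
$$J_\kappa(u)=J(u)+\frac\kappa2\|(S_1u-y_b)_+\|^2 .$$
All remaining sizes are collected in a number $K$, which enters the complexity only logarithmically.

**(A4)** $K\ge K_0$ is an upper bound for $\alpha^{\pm1},\hat J^{\pm1},N,\kappa,\|a\|,\|b\|,\|y_*\|$. Moreover, a function $w_0$ on $X$ is given with $Kw_0(x)\ge1+\|k_x\|^2$ and $\int_Xw_0\le1$.

By (A1), this holds for large $K$ with $w_0=(1+\|k_x\|^2)/K$. It implies $\|S\|^2\le K$. Throughout,
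$$\sigma=1/\ln K .$$
The absolute constant $K_0$ is so large that $C\sigma\le1$ and $\sigma^{-16}\le\sqrt K$ for all constants $C$ that occur. This is used without further mention.

### 2.1. Two examples.

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Let $\mathcal A$ be a symmetric, uniformly elliptic second order operator in divergence form, with bounded measurable coefficients, no lower order terms, and Dirichlet conditions. Let $\Gamma_0$ be a copy of $\Omega$, and let $\Gamma_1$ be another copy or empty. We assume (A2), Hölder continuity of $y_b$, and $\alpha,\varepsilon\le1$. Constants here depend on the data, but not on $\alpha$ or $\varepsilon$.

The heat kernel of $\mathcal A$ satisfies $p_t(x,x)\le Ct^{-n/2}$ [5]. For the eigenpairs $(\tau_j,\psi_j)$ of $\mathcal A$ this gives
$$\sum_{\tau_j\le t}\psi_j(x)^2\le e\,p_{1/t}(x,x)\le Ct^{n/2},$$
and $\tau_j\ge j^{2/n}/C$ follows by integration. We take $E=\operatorname{span}(\psi_1,\dots,\psi_N)$.

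#### 2.1.1. Elliptic control.

Let $n\le3$ and $S_0=S_1=\mathcal A^{-1}$. Summation over dyadic ranges of eigenvalues yields
$$d_\alpha=\sum_j\frac1{1+\alpha\tau_j^2}\le C\alpha^{-n/4},\qquad \delta_N^2\le\sup_x\sum_{j>N}\frac{\psi_j(x)^2}{\tau_j^2}\le CN^{1-4/n}.$$
Thus (A3) holds with $N\le C(\alpha\varepsilon)^{-n/4}$, and with $N\le C\alpha^{-n/4}$ if $\Gamma_1=\emptyset$.

#### 2.1.2. Initial control of the heat equation.

Let $n$ be arbitrary and $S_0=S_1=e^{-\mathcal A}$. Then
$$d_\alpha\le C\ln^{n/2}(2/\alpha),\qquad \delta_N^2\le Ce^{-\tau_{N+1}}.$$
Thus (A3) holds with $N\le C\ln^{n/2}(2/(\alpha\varepsilon))$.

In both examples, $S_0$ is self-adjoint and maps $L^2(\Omega)$ boundedly into a Hölder space on $\bar\Omega$, by the De Giorgi–Nash theorem [6, Thm. 8.29]. Hence $x\mapsto k_x\in L^2$ is Hölder continuous.

### 2.2. Barrier problem.

We work with $z=(u,\lambda)\in L^2(X)$, where $\lambda$ lives on $\Gamma$. We call $z$ *interior* if $a<u<b$ and $\lambda>0$ on $\Gamma_1$. For $\theta\in(0,1]$ define
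$$\begin{aligned}
B(z)&=-\ln(u-a)-\ln(b-u), &\beta&=\alpha &&\text{on }\Omega,\\
B(z)&=0, &\beta&=1/\theta &&\text{on }\Gamma_0,\\
B(z)&=-\ln\lambda, &\beta&=1/(\theta\kappa) &&\text{on }\Gamma_1.
\end{aligned}$$
The operator $Tz=(S^*\lambda,-Su)$ is skew-adjoint. Given a function $m>0$, the perturbed optimality system is
$$F(z):=\beta z+mB'(z)+Tz+y_*=0. \tag{2.2}$$
On $\Omega$ this is the usual barrier equation, with $\mu$ replaced by $m(x)$. On $\Gamma_1$ it reads $\lambda(y_b-S_1u+\beta\lambda)=m$. The parameter $\theta$ switches on the tracking term and the state constraint.

The Newton operator is $W+T$, where
$$W=\beta+mB''(z)\ge1/K.$$
Inverting it amounts to solving one unconstrained linear-quadratic control problem with variable weights.

Elementary calculations give $B'^2\le B''$. If $\omega=\sqrt{B''(z)}\,s$ satisfies $|\omega|\le1/2$, then $z+s$ is interior and
$$\begin{aligned}
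|B''(z+s)-B''(z)|&\le(2|\omega|+C\omega^2)B''(z),\\
|B'(z+s)-B'(z)-B''(z)s|&\le C|\omega|\,B''(z)|s|.
\end{aligned}\tag{2.3}$$

## 3. The weight function.

Let $H>0$ be a bounded function on $X$, with restrictions $H_\Omega$ and $H_\Gamma$. Later $H$ will be comparable to $1/W$. Define
$$P=\alpha I+S^*H_\Gamma S,\qquad A=H_\Gamma^{1/2}SH_\Omega S^*H_\Gamma^{1/2},$$
and
$$e_x=\begin{cases}\sqrt{H(x)}\,P^{-1/2}k_x,&x\in\Gamma,\\[2pt] \sqrt{H(x)}\,(I+A)^{-1/2}H_\Gamma^{1/2}k_x,&x\in\Omega.\end{cases}$$
The *leverage* and the *target weight* are
$$\ell(x)=\|e_x\|^2,\qquad G=w_0+\ell .$$
The leverage on $\Gamma$ deliberately ignores $H_\Omega$. We have
$$\int_\Gamma e_x\otimes e_x\le I,\qquad \int_\Omega e_x\otimes e_x=A(I+A)^{-1}\le I, \tag{3.1}$$
and
$$\ell\le K^2w_0H\ \text{ on }\Gamma,\qquad \ell\le K\|H_\Gamma\|_\infty w_0H\ \text{ on }\Omega. \tag{3.2}$$

**LEMMA 3.1.** *Let $H_\Omega\le3/\alpha$. Then $\int_\Omega\ell\le3\int_\Gamma\ell$. For $q\in L^\infty(X)$, the derivative of $\ln G$ along $He^{tq}$ at $t=0$ is $\Lambda q+\Theta q$, with linear operators $\Lambda,\Theta$ that have the following properties.*

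1. *$\Lambda$ acts separately on $\Omega$ and $\Gamma$. It is self-adjoint on $L^2(G\,dx)$, and $0\le\Lambda\le I$.*
2. *$|\Lambda q-(\ell/G)q|\le\min\{\|q\|_\infty,(\int_XGq^2)^{1/2}\}$.*
3. *$\Theta q=0$ on $\Gamma$, $\ |\Theta q|\le\|q_\Gamma\|_\infty$, and $\int_\Omega G(\Theta q)^2\le3\int_\Gamma Gq^2$.*

*Proof.* For $x\in\Omega$ let $f_x=(I+A)^{-1/2}e_x\in L^2(\Gamma)$. Differentiating the inverses in the definition of $\ell$ gives the asserted derivative, with
$$G(x)\Lambda q(x)=\ell(x)q(x)-\int(e_x,e_y)^2q(y)\,dy,\qquad G(x)\Theta q(x)=\int_\Gamma q f_x^2\quad(x\in\Omega).$$
The first integral extends over whichever of $\Omega,\Gamma$ contains $x$.

The kernel $(e_x,e_y)^2$ is nonnegative, symmetric, and positive semidefinite. By (3.1), its integral over $y$ is at most $\ell(x)$. This proves part 1 and the first bound in part 2. The second bound follows from the Cauchy–Schwarz inequality and $(e_x,e_y)^2\le\ell(x)\ell(y)$.

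Let $Z=H_\Gamma^{1/2}S$. Then $A\le3ZZ^*/\alpha$. Since $t\mapsto t/(1+t)$ is operator monotone,
$$A(I+A)^{-1}\le3ZZ^*(\alpha I+ZZ^*)^{-1}=3ZP^{-1}Z^*.$$
Taking traces gives $\int_\Omega\ell\le3\int_\Gamma\ell$.

Finally, $\|f_x\|^2\le G(x)$ yields the pointwise bound for $\Theta$. Together with the Cauchy–Schwarz inequality it also yields
$$\int_\Omega G(\Theta q)^2\le\int_\Omega\|q_\Gamma f_x\|^2dx=\operatorname{tr}\big(q_\Gamma A(I+A)^{-2}q_\Gamma\big)\le3\operatorname{tr}\big(q_\Gamma ZP^{-1}Z^*q_\Gamma\big)=3\int_\Gamma\ell q^2.\qquad\square$$

The algorithm needs $\ln G$ only up to an error $\sigma^7$. Such an estimate is obtained from linear solves, as in [17].

**PROPOSITION 3.2.** *Let $H\le2K$. Suppose that $\Omega$ and $\Gamma$ are partitioned into altogether $M$ cells, on each of which $\|k_x-k_{x'}\|\le K^{-2}$. Then $C\sigma^{-14}\ln(2M/p)$ solves of Newton type with Gaussian data determine $\ln G$ up to a uniform error $\sigma^7$, with probability at least $1-p$.*

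*Proof.* Let $\chi$ be white noise on $X$ and $\tilde T=H^{1/2}TH^{1/2}$. Solve $(H^{-1}+T)s=H^{-1/2}\chi$ and put
$$\zeta=Ts=TH^{1/2}(I+\tilde T)^{-1}\chi .$$
This is an $L^2$-function, because $T$ is Hilbert–Schmidt. The covariance of $(I+\tilde T)^{-1}\chi$ is $(I+\tilde T^*\tilde T)^{-1}$, whose $\Gamma$-block is $(I+A)^{-1}$. Hence $\zeta(x)$ has variance $\ell(x)/H(x)$ for $x\in\Omega$. If $H_\Omega$ is replaced by $1/\alpha$, the same holds for $x\in\Gamma$.

Now replace $\zeta(x)$ by its mean over the cell of $x$. This changes the standard deviation of $\sqrt{H(x)}\zeta(x)$ by at most $2/K\le2\sqrt{w_0/K}$. It therefore changes $G$ by a relative amount of at most $CK^{-1/2}$. By the $\chi^2$ tail bound and a union bound, the stated number of samples determines all cell variances to relative accuracy $\sigma^7/4$. $\square$

For a Hölder continuous kernel on bounded Euclidean domains, $M$ can be taken polynomial in $K$.

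## 4. Analysis of the Newton system.

The barrier function $m$ is parameterized by a number $\mu>0$ and a weight $w\ge w_0/2$:
$$m=\mu\pi w,\qquad \pi=1\text{ on }\Omega,\qquad \pi=\sigma^{-4}\text{ on }\Gamma .$$
The target weight $G$ is always evaluated at
$$H=(w_0/w)^\sigma/W .$$
The mismatch of the weights and its potential are
$$g=\ln(G/w),\qquad \Phi=\int_Xw_0\cosh(\sigma^{-4}g).$$
We use the norms
$$\|v\|_w^2=\int_X\pi wv^2,\qquad \|r\|_{*,2}^2=\frac1\mu\int_X\frac{r^2}W,\qquad \|r\|_*=\max\Big\{\|r\|_{*,2},\ \big\|r\sqrt{B''}/W\big\|_\infty\Big\}.$$

The neighborhood $\mathcal N$ consists of all $(z,w,\mu,\theta)$ with $z$ interior, $w\ge w_0/2$, $0<\theta\le1$, and
$$\frac{\sigma^6\varepsilon}N\le\mu\le\frac{\sigma^6\hat J}N,\qquad \|F(z)\|_*\le\sigma^{13},\qquad \|g\|_\infty\le\sigma^2,\qquad \Phi\le5K .$$
On $\mathcal N$ we have $H\le2K$. So (3.2) gives $w\le2G\le K^4w_0$, and therefore
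$$e^{-4}\le HW\le2,\qquad \ell\le2w . \tag{4.1}$$

The next lemma bounds the nonlocal part of a Newton step pointwise by an $L^2$-quantity. This is why no projection is needed.

**LEMMA 4.1.** *Let $(z,w,\mu,\theta)\in\mathcal N$ and $\|r\|_*<\infty$. Then $(W+T)s=-r$ has a unique solution $s\in L^2(X)$, and $\omega=\sqrt{B''}s$ satisfies*
$$\int_XWs^2\le\mu\|r\|_{*,2}^2,\qquad |\omega|\le\frac{|r|\sqrt{B''}}W+C\|r\|_{*,2}. \tag{4.2}$$
*The same holds with $W$, $B''$ and the norms evaluated at any interior point at which $W$ differs from its value at $z$ by at most a factor $2$.*

*Proof.* The operator $W^{-1/2}TW^{-1/2}$ is bounded and skew-adjoint, so $s$ exists and is unique. Since $(s,Ts)=0$,
$$\int_XWs^2+\int_X\frac{(Ts)^2}W=\mu\|r\|_{*,2}^2 .$$
Write $s=(s_u,s_\lambda)$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}
H(x)(Ts)(x)^2&\le\ell(x)\Big(\alpha\|s_u\|^2+\int_\Gamma H(Ts)^2\Big), &&x\in\Gamma,\\
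H(x)(Ts)(x)^2&\le\ell(x)\Big(\int_\Gamma\frac{s_\lambda^2}H+\int_\Omega H(Ts)^2\Big), &&x\in\Omega.
\end{aligned}$$
By (4.1) and $m\ge\mu w$, it follows that $(Ts)^2\le CmW\|r\|_{*,2}^2$. Now insert $s=-(r+Ts)/W$ and use $mB''\le W$. The last statement follows because the proof uses $H$ only through (4.1), with arbitrary absolute constants. $\square$

**COROLLARY 4.2.** *Let $(z,w,\mu,\theta)\in\mathcal N$. The Newton iterates $z_j$ for (2.2) with $z_0=z$ and fixed parameters are interior. They converge to an interior solution $z^*=(u^*,\lambda^*)$, and*
$$\int_XW(z_j-z^*)^2\le4^{-j}\mu,\qquad \lambda\le2\lambda^*\ \text{ on }\Gamma_1 .$$

*Proof.* As long as Lemma 4.1 applies, we have $\|\omega_j\|_\infty\le C\|F(z_j)\|_*$. By (2.3), $|F(z_{j+1})|\le C|\omega_j|W|s_j|$. Hence
$$\|F(z_{j+1})\|_*\le C\|F(z_j)\|_*^2\le\tfrac12\|F(z_j)\|_* .$$
Thus $\sum_j\|\omega_j\|_\infty\le C\sigma^{13}$. So $B''$ and $W$ change in total by a factor $1+O(\sigma^{13})$, and the lemma applies at every step.

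Summing the first estimate in (4.2) gives convergence in $L^2(W\,dx)$ and the stated bound. The limit is interior because $B''$ stays comparable to $B''(z)$. It solves (2.2), by passage to the limit almost everywhere. Finally, $B''=\lambda^{-2}$ on $\Gamma_1$, which gives $\lambda\le2\lambda^*$. $\square$

## 5. Properties of the central path.

**LEMMA 5.1.** *Let $z^*$ be an interior solution of (2.2) with $m\in L^1$. Let $\tilde u\in\mathcal B$ satisfy $S_1\tilde u\le y_b-\tilde\gamma$ with $\tilde\gamma\ge0$. Then*
$$\frac\alpha2\|u^*\|^2+\frac12\int_\Gamma\beta(\lambda^*)^2+\tilde\gamma\int_{\Gamma_1}\lambda^*\le J(\tilde u)+\int_Xm . \tag{5.1}$$
*If $\theta=1$, then $J_\kappa(u^*)\le\bar J+\int_Xm$.*

*Proof.* Let $\tilde z=(\tilde u,0)$. Pointwise, $B'(z^*)(\tilde z-z^*)\le1$. Testing (2.2) with $z^*-\tilde z$ therefore gives
$$\alpha(u^*,u^*-\tilde u)+\int_\Gamma\beta(\lambda^*)^2+\int_\Gamma\lambda^*(y_*-S\tilde u)\le\int_Xm .$$
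The first term is at least $\frac\alpha2(\|u^*\|^2-\|\tilde u\|^2)$. On $\Gamma_0$ we have $\beta\ge1$, so
$$\lambda^*(y_d-S_0\tilde u)\ge-\tfrac12\beta(\lambda^*)^2-\tfrac12(y_d-S_0\tilde u)^2.$$
On $\Gamma_1$ we have $\lambda^*(y_b-S_1\tilde u)\ge\tilde\gamma\lambda^*$. This proves (5.1).

For $\theta=1$, equation (2.2) gives $\lambda^*=S_0u^*-y_d$ on $\Gamma_0$ and $S_1u^*-y_b\le\lambda^*/\kappa$ on $\Gamma_1$. So the left side of (5.1) is at least $J_\kappa(u^*)$. Now take $\tilde u$ optimal and $\tilde\gamma=0$. $\square$

The total weight plays the role of the barrier parameter. We now bound it by the effective dimension.

**LEMMA 5.2.** *On $\mathcal N$,*
$$\nu:=\int_Xw\le\frac{CN}\sigma,\qquad \int_\Gamma\beta\lambda^2\le C\hat J .$$

*Proof.* The number $\nu$ is finite, since $w\le K^4w_0$. By Lemma 3.1,
$$\nu\le2\int_XG\le2+8\int_\Gamma\ell .$$
On $\Gamma_0$ we have $H\le2$. Hence $A_0=S_0^*HS_0\le2S_0^*S_0$, and
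$$\int_{\Gamma_0}\ell=\operatorname{tr}(P^{-1}A_0)\le\operatorname{tr}\big((\alpha I+A_0)^{-1}A_0\big)\le2d_\alpha\le2N .$$

By (A3) there is a subspace $E$ with $\dim E\le N$ such that
$$\operatorname{dist}(k_x,E)\le\delta:=2\gamma\sqrt{\alpha\varepsilon N}/\hat J\qquad\text{on }\Gamma_1 .$$
Let $\Pi$ be the orthogonal projection onto $P^{-1/2}E$. By (3.1), $\int_{\Gamma_1}\|\Pi e_x\|^2\le N$. Moreover,
$$\|(I-\Pi)e_x\|^2\le\|e_x\|\,\|(I-\Pi)e_x\|\le\delta\sqrt{H\ell/\alpha}.$$
Put $\mu_1=\sigma^{-4}\mu$. On $\Gamma_1$ we have $m=\mu_1w$ and $H\le2\lambda^2/m$. With $\ell\le2w$, this gives $H\ell\le4\lambda^2/\mu_1$.

Corollary 4.2 and (5.1) with $\tilde u=\hat u$ show that $\int_{\Gamma_1}\lambda\le2(\hat J+\mu_1\nu)/\gamma$. Altogether,
$$\nu\le CN+C\sqrt{\frac{\varepsilon N}{\mu_1}}\Big(1+\frac{\mu_1\nu}{\hat J}\Big)\le\frac{CN}\sigma+C\sigma\nu .$$
In the last step we used $\sigma^2\varepsilon/N\le\mu_1\le\sigma^2\hat J/N$ and $\varepsilon\le\hat J$. The first assertion follows.

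In particular, $\int_Xm\le\mu_1\nu\le\hat J$. The second assertion now follows from (5.1) and $\int_\Gamma\beta(\lambda-\lambda^*)^2\le\mu\le\hat J$. $\square$

## 6. A weighted interior-point method.

Set
$$\eta=\frac{\sigma^{16}}{\sqrt N},\qquad R=\sigma^{11},\qquad \rho=\sigma^7\text{ on }\Omega,\qquad \rho=\sigma^9\text{ on }\Gamma .$$
The logarithm of the weight is changed by elements of the convex set
$$\mathcal U=\{v:\ |v|\le\rho,\ \|v\|_w\le R\}.$$

**Algorithm WIP: Weighted Interior-Point Method.**

1. Set $\mu=\sigma^6\hat J/N$, $\theta=K^{-20}$, $w=w_0$. Determine an interior $z=(u,\lambda)$ from the pointwise equations
$$\alpha u+mB'(u)=0\ \text{ on }\Omega,\qquad \beta\lambda+mB'(\lambda)=Su-y_*\ \text{ on }\Gamma .$$
2. Obtain a function $\tilde g$ with $\|\tilde g-g\|_\infty\le\sigma^7$.
3. Let $v$ be the pointwise truncation of
$$t\,\frac{w_0\sinh(\sigma^{-4}\tilde g)}{\pi w}$$
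to $[-\rho,\rho]$, where $t\in(0,\infty]$ is maximal subject to $\|v\|_w\le R$. Set $w^+=we^v$.
4. If $\theta<1$, set $\theta^+=\min(1,e^\eta\theta)$ and $\mu^+=\mu$. Otherwise set $\theta^+=1$ and $\mu^+=\max(e^{-\eta}\mu,\sigma^6\varepsilon/N)$.
5. Let $F^+$ be the map (2.2) for the new parameters. Solve $(W+T)s=-F^+(z)$ and set $z^+=z+s$.
6. Accept the new values. If $\theta<1$ or $\mu>\sigma^6\varepsilon/N$, go to step 2. Otherwise take $\lceil\log_2(K^{10}\hat J/\varepsilon)\rceil$ Newton steps with fixed parameters and return $u$.

In step 3, $t=\infty$ means $v=\rho\operatorname{sgn}\tilde g$. If $t<\infty$, then $\|v\|_w=R$, and $v$ maximizes $w_0\sinh(\sigma^{-4}\tilde g)v-\pi wv^2/(2t)$ pointwise on $[-\rho,\rho]$. In both cases,
$$v\ \text{ maximizes }\ \int_Xw_0\sinh(\sigma^{-4}\tilde g)\,v\ \text{ over }\mathcal U . \tag{6.1}$$

**LEMMA 6.1.** *The starting point belongs to $\mathcal N$.*

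*Proof.* We have $H\le K$ on $\Omega$ and $H\le1/\beta\le K^{-19}$ on $\Gamma$. By (3.2), $0\le g\le K^{-17}$, and hence $\Phi\le2$.

Next, $|\lambda|\le|Su-y_*|/\beta+\sqrt{m/\beta}$, where $\|Su-y_*\|\le K^2$ and $\int_Xm\le K$. This gives $\|\lambda\|\le2K^{-9}$. The residual vanishes on $\Gamma$. On $\Omega$ it equals $S^*\lambda$, so $F^2\le4K^{-17}w_0$.

Since $\mu\ge K^{-3}$, $W\ge1/K$, and $B''/W^2\le1/(mW)$, we obtain $\|F\|_*^2\le4K^{-13}$. $\square$

## 7. Global convergence and complexity.

In the following three lemmas, $(z,w,\mu,\theta)\in\mathcal N$, and a superscript $+$ refers to the result of steps 2–5. By Lemma 5.2,
$$\eta\|1\|_w\le C\sigma^2R,\qquad \eta\Big(\frac1\mu\int_\Gamma\beta\lambda^2\Big)^{1/2}\le C\sigma^2R . \tag{7.1}$$
In particular, the constant function $\eta$ lies in $\mathcal U$.

### 7.1. The Newton step.

**LEMMA 7.1.** *The point $z^+$ is interior, and $\|F^+(z^+)\|_*\le\sigma^{13}$ in the new norm. Furthermore,*
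$$q:=\ln(H^+/H)=-(1+\sigma)v+p,$$
*where*
$$|p|\le2|v|+CR,\qquad \|p\|_w\le2\|v\|_w+C\sigma^2R . \tag{7.2}$$

*Proof.* Let $\vartheta=mB''/W\in[0,1]$. We have
$$F^+(z)=F(z)+(\beta^+-\beta)z+(m^+-m)B'(z).$$
Here $m^+/m=1+v+O(v^2+\eta)$ and $|\beta^+-\beta|\le\eta\beta$, with $\beta^+=\beta$ on $\Omega$. From $B'^2\le B''$ and (7.1) we get
$$\|F^+(z)\|_{*,2}\le\|\sqrt\vartheta\,v\|_w+C\sigma^2R .$$
Since $\lambda\sqrt{B''}=1$ on $\Gamma_1$, we also get $|F^+(z)|\sqrt{B''}/W\le|v|+CR$. As $m\omega^2\le Ws^2$, Lemma 4.1 now yields
$$|\omega|\le|v|+CR,\qquad \|\omega\|_w\le\|\sqrt\vartheta\,v\|_w+C\sigma^2R . \tag{7.3}$$
In particular $|\omega|\le C\sigma^7$, so $z^+$ is interior.

The new residual is
$$F^+(z^+)=(\beta^+-\beta)s+(m^+-m)B''s+m^+\big(B'(z^+)-B'(z)-B''s\big).$$
By (2.3), it is bounded pointwise by $C\sigma^7W|s|$. The quantities $W,B'',\mu$ change by factors $1+O(\sigma^7)$. Hence $\|F^+(z^+)\|_*\le C\sigma^{14}\le\sigma^{13}$.

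Again by (2.3),
$$\ln(W^+/W)=\vartheta v+\vartheta\xi+O(v^2+\omega^2+\eta)\quad\text{with }|\xi|\le2|\omega| .$$
Since $q=-\sigma v-\ln(W^+/W)$, it follows that
$$|p|\le(1-\vartheta)|v|+2\vartheta|\omega|+C(v^2+\omega^2+\eta).$$
With (7.3) this gives the pointwise bound in (7.2). For the second bound, convexity gives
$$\big((1-\vartheta)|v|+2\vartheta|\omega|\big)^2\le(1-\vartheta)v^2+4\omega^2 .$$
By (7.3), the $\|\cdot\|_w$-norm of $(1-\vartheta)|v|+2\vartheta|\omega|$ is therefore at most $2\|v\|_w+C\sigma^2R$. The remaining terms have norm at most $C\sigma^2R$, by (7.1) and (7.3). $\square$

### 7.2. Stability of the weights.

Changing the weights moves the central point, and this in turn moves the target weight. The next lemma shows that the feedback is stable in both norms that define $\mathcal U$.

**LEMMA 7.2.** *The increment $\Delta=g^+-g$ satisfies*
$$\Delta\in C\mathcal U,\qquad v+\sigma^2\Delta\in(1-\sigma^3/4)\,\mathcal U .$$

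*Proof.* By (7.2), $q\in C\mathcal U$. Apply Lemma 3.1 along $He^{tq}$ for $0\le t\le1$; note that $H_\Omega e^{tq}\le3/\alpha$. Then $\Delta$ is the average over $t$ of
$$d=\Lambda q+\Theta q-v=-v-(1+\sigma)\Lambda v+\Lambda p+\Theta q,$$
where $\Lambda,\Theta,\ell,G$ are evaluated at $He^{tq}$. The lemma also shows $|\partial_t\ln G|\le3\|q\|_\infty$, so $G/w=1+O(\sigma^2)$ for all $t$. Since $\mathcal U$ is convex, it suffices to prove both assertions for $d$.

*Pointwise estimate.* Let $\varrho=\ell/G\in[0,1]$. By Lemma 3.1, $|\Lambda q-\varrho q|\le CR\le C\sigma^2\rho$. On $\Omega$ we have $|\Theta q|\le C\sigma^9=C\sigma^2\rho$, and $\Theta q=0$ on $\Gamma$. Hence
$$d=-\big(1+(1+\sigma)\varrho\big)v+\varrho p+O(\sigma^2\rho).$$
This gives $|d|\le C\rho$. With (7.2) and $1+(1+\sigma)\varrho-2\varrho\ge\sigma$, it also gives
$$|v+\sigma^2d|\le(1-\sigma^3)|v|+C\sigma^4\rho\le(1-\sigma^3/4)\rho .$$

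*Integral estimate.* Let $\langle\cdot,\cdot\rangle$ and $|||\cdot|||$ be the inner product and norm of $L^2(\pi G\,dx)$. Since $\pi$ is constant on $\Omega$ and on $\Gamma$, the operator $\Lambda$ is self-adjoint in this space and $0\le\Lambda\le I$. Put $h^2=\langle v,\Lambda v\rangle$, so that $|||\Lambda v|||\le h\le CR$.

The ratio of the two values of $\pi$ makes the coupling small. Indeed, part 3 of Lemma 3.1 gives
$$|||\Theta q|||\le\sqrt3\,\sigma^2|||q|||\le C\sigma^2R .$$
Together with (7.2), we obtain $|||d|||\le CR$ and
$$\langle v,d\rangle\le-|||v|||^2-(1+\sigma)h^2+2h|||v|||+C\sigma^2R^2\le-\frac\sigma{1+\sigma}|||v|||^2+C\sigma^2R^2 .$$
Replacing $G$ by $w$ in the inner product changes both sides by $O(\sigma^2R^2)$. Therefore
$$\|v+\sigma^2d\|_w^2\le(1-\sigma^3)\|v\|_w^2+C\sigma^4R^2\le(1-\sigma^3/4)^2R^2.\qquad\square$$

**LEMMA 7.3.** *The point $(z^+,w^+,\mu^+,\theta^+)$ belongs to $\mathcal N$.*

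*Proof.* We have $w^+\ge e^{-\sigma^2-\sigma^7}w_0\ge w_0/2$. In view of Lemma 7.1, it remains to bound $\Phi^+$ and $g^+$.

Let $f=\sinh(\sigma^{-4}\tilde g)$, and let $Y$ be the maximal value in (6.1). Membership in $\mathcal U$ depends only on absolute values. Hence $\int w_0|f||v'|\le Y$ for all $v'\in\mathcal U$.

Every number between $g$ and $g^+$ is within $C\sigma^7$ of $\tilde g$. So the mean value theorem and Lemma 7.2 give
$$\begin{aligned}
\sigma^4(\Phi^+-\Phi)&\le\int_Xw_0f\Delta+C\sigma^3\int_Xw_0(1+|f|)|\Delta|\\
&\le-\frac\sigma4Y+C\sigma^3(\sigma^7+Y)\le-\frac\sigma8Y+C\sigma^{10}.
\end{aligned}$$
In particular, $\Phi^+\le\Phi+1$. If $\Phi\ge4K$, then $\eta\in\mathcal U$ and $\eta\ge1/K$ imply
$$Y\ge\eta\int_X w_0|f|\ge\eta(\Phi/2-1)\ge1,$$
and hence $\Phi^+\le\Phi$. In both cases $\Phi^+\le5K$.

The potential does not control $g$ on sets of small measure. For the pointwise bound we show that
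$$v=\rho\operatorname{sgn}g\qquad\text{wherever }|g|\ge\sigma^2/2 . \tag{7.4}$$
There $\tilde g$ and $g$ have the same sign, so (7.4) is clear if $t=\infty$ in step 3. Otherwise
$$R^2=\int_X\pi wv^2\le t\int_Xw_0|f|\le10Kt,$$
so $t\ge K^{-2}$. Also $w_0/(\pi w)\ge K^{-5}$. Where $|g|\ge\sigma^2/2$, we have $|f|\ge\sinh(\frac14\ln^2K)\ge K^7$. Thus the truncation is active, and (7.4) follows.

At these points, $|v+\sigma^2\Delta|\le\rho$ forces $\Delta\operatorname{sgn}g\le0$. Since $|\Delta|\le C\sigma^7\le\sigma^2/2$ everywhere, we conclude that $|g^+|\le\sigma^2$. $\square$

### 7.3. The complexity bound.

**THEOREM 7.4.** *Let (A1)–(A4) hold. For any choice of the estimates $\tilde g$ in step 2, Algorithm WIP is well defined and all iterates are interior. It terminates after at most*
$$C\sqrt N\,(\ln K)^{16}\,\ln\frac{K\hat J}\varepsilon$$
*Newton steps, where $C$ is an absolute constant. The returned control satisfies $a<u<b$ and*
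$$J(u)+\frac\kappa2\|(S_1u-y_b)_+\|^2\le\bar J+\varepsilon . \tag{7.5}$$

*Proof.* By Lemmas 6.1 and 7.3, the main loop stays in $\mathcal N$. It is executed at most $2+\eta^{-1}(20\ln K+\ln(\hat J/\varepsilon))$ times. This gives the bound on the number of steps.

At the end of the loop, Lemma 5.2 shows that
$$\int_Xm\le\sigma^{-4}\mu\nu\le C\sigma\varepsilon\le\varepsilon/2 .$$
By Lemma 5.1, the corresponding central point satisfies $J_\kappa(u^*)\le\bar J+\varepsilon/2$.

By Corollary 4.2, the final Newton steps produce $u$ with $\|u-u^*\|\le K^{-9}\varepsilon/\hat J\le K^{-8}\varepsilon$. By (A4), $J_\kappa$ has Lipschitz constant at most $K^4$ on $\mathcal B$. This proves (7.5). $\square$

**COROLLARY 7.5.** *Consider the examples of section 2.1, under the assumptions made there. A control that satisfies all constraints of (2.1) exactly, with $J\le\bar J+2\varepsilon$, is obtained in the following number of Newton steps.*

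1. *Elliptic control, $n\le3$, no state constraint: $\ C\alpha^{-n/8}\ln^{16}(2/\alpha)\,\ln(2/(\alpha\varepsilon))$.*
2. *Elliptic control, $n\le3$, control and state constraints: $\ C(\alpha\varepsilon)^{-n/8}\ln^{17}(2/(\alpha\varepsilon))$.*
3. *Initial control of the heat equation, control and state constraints: $\ C\ln^{17+n/4}(2/(\alpha\varepsilon))$.*

*Here $C$ is independent of $\alpha$ and $\varepsilon$. With probability at least $1-p$, all estimates $\tilde g$ can be produced by $\operatorname{polylog}(2/(\alpha\varepsilon p))$ linear solves per step.*

*Proof.* In case 1, take $\kappa=1$ and $K=C/\alpha$.

In the other cases, the functions $S_1u-y_b$ with $u\in\mathcal B$ are bounded in a Hölder space. Hence there is $\tau>0$ such that
$$\|(S_1u-y_b)_+\|_\infty\le C\|(S_1u-y_b)_+\|^\tau .$$
Choose $\kappa=C\varepsilon^{-2/\tau}$. Then (7.5) bounds the violation by $\gamma t$, where $t=\varepsilon/\hat J$. So $(1-t)u+t\hat u$ is feasible, and its cost is at most $\bar J+2\varepsilon$. The number $K$ is polynomial in $2/(\alpha\varepsilon)$.

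Now insert the values of $N$ from section 2.1 into Theorem 7.4. The last statement follows from Proposition 3.2 and a union bound over the steps. $\square$

**REMARK 7.6.** Since $\mathcal B$ is bounded, the unregularized problem $\alpha=0$ is solved to accuracy $O(\varepsilon)$ by the choice $\alpha=\varepsilon$. No assumption on bang-bang or singular structure is needed. Up to logarithms, the three bounds become $\varepsilon^{-n/8}$, $\varepsilon^{-n/4}$, and $1$.

**REMARK 7.7.** Theorem 7.4 includes discrete measure spaces. If (A1)–(A4) hold for a family of discretizations with common $N$, $K$, $\hat J$ and $\varepsilon$, then the bound on the number of Newton steps is the same on all meshes.

## 8. A lower bound for self-concordant regularizations.

If a convex objective is minimized with a $\nu$-self-concordant barrier and barrier parameter $\mu$, the error is at most $\nu\mu$. Short-step methods then need about $\sqrt\nu$ steps per digit [10]. We show that for the Poisson equation the ratio of error to $\mu$ is at least of order $N$. This holds for every self-concordant regularization of the constraint, whether interior or exterior. The argument is related to the classical obstructions to smooth approximation in Hilbert space [9, 20].

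Let $n\le3$, $\Omega=(0,1)^n$, and $\Gamma_1=(1/4,3/4)^n$. Let $S=(-\Delta)^{-1}$ with Dirichlet conditions, and put
$$\mathcal C=\{u\in L^2(\Omega):Su\le0\text{ on }\Gamma_1\}.$$
Call $u_d$ *admissible* if $\|u_d\|\le1$ and its projection $\bar u(u_d)$ onto $\mathcal C$ satisfies $|\bar u(u_d)|\le1$.

After a shift of the control by $u_d$, computing $\bar u(u_d)$ is an instance of (2.1). It has $\alpha=1$, bounds $\pm1$ for the unshifted control, and Slater point $-1$. As in section 2.1.1, (A3) holds with $N\le C\varepsilon^{-n/4}$.

A function $\Psi$ is *standard self-concordant* if it is convex and $C^3$ on an open convex set, tends to $\infty$ at the boundary, and satisfies $|\Psi'''[h,h,h]|\le2\Psi''[h,h]^{3/2}$.

**THEOREM 8.1.** *There are $c,\varepsilon_0>0$ with the following property. Let $\mu>0$, and let $Q$ be a convex function such that $\Psi=\|\cdot\|^2/(2\mu)+Q$ is standard self-concordant. Let $U(u_d)$ minimize $\frac12\|u-u_d\|^2+\mu Q(u)$. Suppose that*
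$$\|U(u_d)-\bar u(u_d)\|^2\le\varepsilon\le\varepsilon_0\qquad\text{for all admissible }u_d .$$
*Then $\varepsilon/\mu\ge c\,\varepsilon^{-n/4}$.*

*Proof.* We have $\Psi'(U(u_d))=u_d/\mu$. Differentiating this identity shows that $U'=(\mu\Psi'')^{-1}$ is self-adjoint with $0\le U'\le I$, and that
$$(U''[h_1,h_2],h_3)=-\mu\Psi'''[U'h_1,U'h_2,U'h_3].$$
Also $\Psi''[U'h,U'h]\le\|h\|^2/\mu$. The polarized self-concordance inequality [10] therefore gives $\|U''\|\le2/\sqrt\mu$.

For small $h>0$, choose $r\asymp h^{-n}$ disjoint balls of radius $2h$ in $\Gamma_1$, with centers $x_i$. Fix a unit vector $e$. Fix a smooth function $\psi\ge0$ with compact support in the open unit ball and $\psi(0)=1$. Define
$$\varphi_i=h^{n/2-2}\big(k_{x_i}-\tfrac12k_{x_i+he}-\tfrac12k_{x_i-he}\big),\qquad \chi_i=-h^{2-n/2}\Delta\big[\psi((\cdot-x_i)/h)\big].$$
Then $(\varphi_i,\chi_i)=1$, and for all $f\in L^2(\Omega)$,
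$$\sum_i(\varphi_i,f)^2+\sum_i(\chi_i,f)^2\le C\|f\|^2 . \tag{8.1}$$
For the $\chi_i$ this holds because they have disjoint supports and bounded norms. For the $\varphi_i$, note that second differences annihilate affine functions. By the Bramble–Hilbert lemma and scaling, $|(\varphi_i,f)|$ is bounded by a multiple of the $H^2$-seminorm of $Sf$ on the $i$th ball. Summation and $H^2$-regularity give (8.1).

Let $s=c_1h^2/\sqrt r$. For $t\in\{-1,0,1\}^r$ put
$$\begin{aligned}
\bar u_t&=-s\sum_{t_i=-1}\chi_i,\\
u_{d,t}&=\bar u_t+s\sum_{t_i=1}\varphi_i+\frac s2h^{n/2-2}\sum_i\big(k_{x_i+he}+k_{x_i-he}\big).
\end{aligned}$$
Then $S\bar u_t\le0$. Moreover, $u_{d,t}-\bar u_t$ is a nonnegative combination of kernels $k_x$ at points $x\in\Gamma_1$ where $S\bar u_t(x)=0$. Hence $\bar u_t=\bar u(u_{d,t})$. For a sufficiently small constant $c_1$, all $u_{d,t}$ are admissible.

Fix $i$ and all $t_j$ with $j\ne i$. Let $E^+,E^0,E^-$ be the errors $U(u_{d,t})-\bar u_t$ for $t_i=1,0,-1$. Taylor expansion at $t_i=0$ gives
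$$\begin{aligned}
(E^+-E^0,\chi_i)&=s(U'\varphi_i,\chi_i)+O(s^2/\sqrt\mu),\\
(E^--E^0,\varphi_i)&=-s(U'\chi_i,\varphi_i)+s+O(s^2/\sqrt\mu).
\end{aligned}$$
When we add the two equations, the terms with $U'$ cancel by symmetry.

Now average over $i$ and over the $t_j$. By (8.1), each of the four products of an error with $\varphi_i$ or $\chi_i$ has mean absolute value at most $C\sqrt{\varepsilon/r}$. Thus
$$s\le C\sqrt{\varepsilon/r}+Cs^2/\sqrt\mu .$$
Choose $h=C_1\varepsilon^{1/4}$, with $C_1$ so large that the first term on the right is at most $s/2$. Then $\mu\le Cs^2\le C\varepsilon/r$. Since $r\asymp\varepsilon^{-n/4}$, the proof is complete. $\square$

**REMARK 8.2.** Theorem 8.1 shows that the standard estimate for self-concordant path following cannot improve the exponent $n/8$ of $1/\varepsilon$ in Corollary 7.5. It is not a lower bound for all algorithms. In particular, it says nothing about accelerated schemes such as [4], or about problems with regular active sets.
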